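# A Short Proof of Dynamics Concentration in Tightly-Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly coupled linear nodes can respond to an input as a single system even when their individual dynamics differ. Min and Mallada made this precise at any point of the complex plane where the inverse nodal transfer functions are i.i.d. and sub-Gaussian with nonzero mean. If the Laplacian is normal and its algebraic connectivity grows polynomially in the network size $n$, then the network transfer matrix approaches a deterministic rank-one matrix in probability. Their proof, and a shorter later argument of Min, Pates and Mallada, invert a partitioned matrix and estimate its blocks. We replace this step by a one-line matrix identity, after which the theorem follows from the law of large numbers and a union bound. The proof only needs the connectivity to grow faster than $\sqrt{\log n}$, and no weaker growth condition covers all sub-Gaussian distributions and all such Laplacians. Under a Lipschitz condition on the inverse nodal transfer functions, it also gives uniform convergence on compact sets where the limit is continuous and the connectivity condition holds uniformly.

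## I. Introduction

Coupled dynamical systems often act in concert. The two forms of this behavior most familiar in control are consensus [1], where the nodes settle on one value, and synchronization [2], where they approach one trajectory. A third form, well known in power systems [3], is coherence: different nodes produce nearly the same response to a disturbance, wherever it enters.

Min and Mallada [4] gave a probabilistic explanation of coherence, which they named *dynamics concentration*. Their main theorem [4, Sec. III-A, Theorem 3.3] concerns i.i.d. nodes whose inverse transfer functions are sub-Gaussian with nonzero mean, coupled by a normal Laplacian with algebraic connectivity $\Omega(n^p)$, $p\in(0,1]$. It says that the transfer matrix concentrates around a rank-one matrix given by the harmonic expectation of the nodal dynamics. The proof inverts a $2\times2$ block matrix in the Laplacian eigenbasis and carries tail bounds through every block.

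The simplest earlier route known to us is due to Min, Pates and Mallada ([5, Lemma 4], see also [6]). For scalar multiples of a real symmetric Laplacian, they prove a deterministic bound on the distance to the empirical harmonic mean, and treat the randomness afterwards. We adopt this separation from them. Their bound still comes from the block inverse. One estimates the off-diagonal block, the inverse of the lower block (by Weyl's inequality) and the Schur complement, and then combines the norms of four blocks. Related large-coupling limits were obtained by Koke [7, Theorem 3.3] through resolvent expansions. That result is for a fixed pair of operators and a sufficiently large spectral parameter, whereas here both matrices change with $n$.

In this paper, we write down an approximate inverse of the network equations and check it with one multiplication. The resulting identity gives invertibility and the error bound together, so there are no blocks to estimate. The approximate inverse has the form of a two-level (deflation) preconditioner from numerical linear algebra [8], [9]. What we add is the observation that, when it is built from the Laplacian pseudoinverse, its residual is small enough to prove the theorem directly. Beyond the spectral theorem, the proof uses only the geometric series, a union bound and the weak law of large numbers.

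The shorter argument loses nothing. It recovers the bound of [5] with the same constants, for all normal Laplacians. It also relaxes polynomial connectivity to any growth faster than $\sqrt{\log n}$.

Section II sets up the model. Section III proves the main theorem and then its uniform version. Section IV shows that the growth condition cannot be weakened in general and gives a power network example. Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. We write $I$ for the identity, $e_i$ for its columns, $\mathbf 1$ for the all-ones vector, and $P=\frac1n\mathbf 1\mathbf 1^T$, so that $\|P\|=1$. The imaginary unit is $j$. The symbol $\xrightarrow{\mathcal P}$ denotes convergence in probability as $n\to\infty$. A sequence $B_n\ge0$ is *bounded in probability* if $\lim_{M\to\infty}\limsup_{n\to\infty}\mathbb P(B_n\ge M)=0$.

## II. Preliminaries

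### A. Sub-Gaussian random variables

**Definition.** A real random variable $X$ is *sub-Gaussian* if there is $c>0$ with $\mathbb P(|X|\ge t)\le 2e^{-ct^2}$ for all $t>0$. A complex random variable is sub-Gaussian if its real and imaginary parts are.

Such variables have finite second moments. If $|z|\ge t$, then the real or the imaginary part of $z$ has modulus at least $t/\sqrt2$. So for identically distributed complex sub-Gaussian $z_1,\dots,z_n$, the union bound gives

$$
\mathbb P\Big(\max_{i\le n}|z_i|\ge t\Big)\le 4n\,e^{-ct^2/2},\tag{1}
$$

where $c>0$ depends only on their distribution.

### B. Problem statement

We use the model of [4]. There are $n\ge2$ nodes with i.i.d. random transfer functions $g_i(s)$, whose distribution does not depend on $n$. They are in negative feedback with a deterministic Laplacian $L(s)$, which does depend on $n$. With $G(s)=\mathrm{diag}\{g_i(s)\}$ and $Z(s)=\mathrm{diag}\{g_i^{-1}(s)\}$, the closed loop is

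$$
T(s)=(I+G(s)L(s))^{-1}G(s)=(Z(s)+L(s))^{-1}.
$$

The goal is to show that $\|T(s)-\bar g(s)P\|\xrightarrow{\mathcal P}0$, where

$$
\bar g(s)=\big(\mathbb E\,g_1^{-1}(s)\big)^{-1}.
$$

We count this error as $+\infty$ when $Z(s)+L(s)$ is singular, so invertibility with probability tending to one is part of each claim.

At every point considered, $L=L(s)$ is a complex normal matrix with a simple eigenvalue $0$ and eigenvector $\mathbf 1$. That is, $L=V\,\mathrm{diag}\{\lambda_i\}V^*$, where $V$ is unitary with first column $\mathbf 1/\sqrt n$ and $0=\lambda_1<|\lambda_2|\le\dots\le|\lambda_n|$. The number $|\lambda_2|$ is the algebraic connectivity. Setting $L^\dagger=V\,\mathrm{diag}\{0,\lambda_2^{-1},\dots,\lambda_n^{-1}\}V^*$, we have

$$
PL=0,\qquad L^\dagger L=I-P,\qquad \|L^\dagger\|=1/|\lambda_2|.\tag{2}
$$

Nothing else about $L$ is needed.

## III. Dynamics Concentration from an Approximate Inverse

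We first work at one point of the complex plane, and then on a compact set.

### A. Point-wise convergence in probability

For $z=[z_1,\dots,z_n]^T\in\mathbb C^n$, let $Z=\mathrm{diag}\{z_i\}$ and

$$
\hat\mu=\frac1n\sum_{i=1}^n z_i,\qquad
\rho=\Big(\frac1n\sum_{i=1}^n|z_i|^2\Big)^{1/2},\qquad
\kappa=1+\frac{\rho}{|\hat\mu|},
$$

with $\kappa=\infty$ if $\hat\mu=0$. Since $PZ=\frac1n\mathbf 1z^T$ and $ZP=\frac1nz\mathbf 1^T$,

$$
PZP=\hat\mu P,\qquad \|PZ\|=\|ZP\|=\rho.\tag{3}
$$

To solve $(Z+L)y=u$ approximately, take $y=L^\dagger u$ and add the multiple of $\mathbf 1$ that makes the averaged equation $PZy=Pu$ hold. The result is $y=(\hat\mu^{-1}P+K)u$, where

$$
K=(I-\hat\mu^{-1}PZ)L^\dagger .
$$

The next proof computes the residual of this guess.

**Lemma 3.1.** *If $\hat\mu\ne0$ and $|\lambda_2|>\kappa\|Z\|$, then $Z+L$ is invertible and*

$$
\big\|(Z+L)^{-1}-\hat\mu^{-1}P\big\|\le\frac{\kappa^2}{|\lambda_2|-\kappa\|Z\|}.\tag{4}
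$$

*Proof.* By (3), $(I-\hat\mu^{-1}PZ)P=0$. Hence $KL=(I-\hat\mu^{-1}PZ)(I-P)=I-\hat\mu^{-1}PZ$. Together with $PL=0$, this gives

$$
\boxed{(\hat\mu^{-1}P+K)(Z+L)=I+KZ.}\tag{5}
$$

By (2) and (3), $\|K\|\le\kappa/|\lambda_2|$, so $\|KZ\|<1$. Thus $I+KZ$ is invertible, and by (5) so is $Z+L$, with inverse $(I+KZ)^{-1}(\hat\mu^{-1}P+K)$. Subtracting $\hat\mu^{-1}P$,

$$
(Z+L)^{-1}-\hat\mu^{-1}P=(I+KZ)^{-1}\,K\,(I-\hat\mu^{-1}ZP).
$$

The three factors have norms at most $(1-\kappa\|Z\|/|\lambda_2|)^{-1}$, $\kappa/|\lambda_2|$ and $\kappa$, respectively. ∎

The main theorem follows.

**Theorem 3.2.** *Let $z_1,z_2,\dots$ be i.i.d. complex sub-Gaussian random variables with mean $\mu\ne0$. Let $L$ be as in Section II-B, with*

$$
|\lambda_2|/\sqrt{\log n}\to\infty.\tag{6}
$$

*This holds, in particular, if $|\lambda_2|=\Omega(n^p)$ for some $p\in(0,1]$. Then $T=(Z+L)^{-1}$ satisfies, for every $\epsilon>0$,*

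$$
\lim_{n\to\infty}\mathbb P\Big(\Big\|T-\frac1n\mu^{-1}\mathbf 1\mathbf 1^T\Big\|\ge\epsilon\Big)=0.
$$

*Proof.* By the weak law of large numbers, $\hat\mu\xrightarrow{\mathcal P}\mu\neq0$ and $\rho^2\xrightarrow{\mathcal P}\mathbb E|z_1|^2$, so $\kappa$ converges in probability to a finite constant. Taking $t=\delta|\lambda_2|$ in (1), for any fixed $\delta>0$, and using (6) gives $\|Z\|/|\lambda_2|\xrightarrow{\mathcal P}0$. Hence, with probability tending to one, Lemma 3.1 applies and

$$
\|T-\mu^{-1}P\|\le\frac1{|\lambda_2|}\cdot\frac{\kappa^2}{1-\kappa\|Z\|/|\lambda_2|}+|\hat\mu^{-1}-\mu^{-1}|.\tag{7}
$$

Both terms tend to zero in probability. ∎

This completes the proof of the main theorem of [4]. Setting $z_i=g_i^{-1}(s_0)$ gives its transfer function form, which contains [4, Corollary 3.4].

**Corollary 3.3.** *If $g_1^{-1}(s_0)$ is sub-Gaussian with nonzero mean and $L(s_0)$ satisfies (6), then $\|T(s_0)-\bar g(s_0)P\|\xrightarrow{\mathcal P}0$.*

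*Remark.* Suppose $|\hat\mu^{-1}|\le M_1$ and $\|Z\|\le M_2$. Since $\rho\le\|Z\|$, we have $\kappa\le1+M_1M_2$. Lemma 3.1 then bounds the error by

$$
\frac{(1+M_1M_2)^2}{|\lambda_2|-M_2-M_1M_2^2}
$$

whenever the denominator is positive. This is the bound of [5, Lemma 4].

### B. Uniform convergence in probability

The estimate (7) depends on the nodes only through the scalars $\hat\mu$, $\rho$ and $\|Z\|$. To make it uniform in $s$, it suffices to control these scalars, which we do by the standard finite-net argument (see [10]).

**Theorem 3.4.** *Let $S\subset\mathbb C$ be compact, and let $\bar g$ be finite and continuous on $S$. Suppose that*

$$
\max_{i\le n}|g_i^{-1}(s)-g_i^{-1}(s')|\le B_n|s-s'|\qquad\text{for all }s,s'\in S,\tag{8}
$$

*where $B_n$ is bounded in probability. Then*

$$
\sup_{s\in S}\|T(s)-\bar g(s)P\|\xrightarrow{\mathcal P}0
$$

*under either of the following conditions:*

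1. *$g_1^{-1}(s)$ is sub-Gaussian for each $s\in S$, and $\ell_n=\inf_{s\in S}|\lambda_2(s)|$ satisfies $\ell_n/\sqrt{\log n}\to\infty$.*
2. *$L$ does not depend on $s$, and $\|T(s)-\bar g(s)P\|\xrightarrow{\mathcal P}0$ for each $s\in S$.*

*Proof.* We treat case 1 here and case 2 in the Appendix. The function $\mu(s)=\mathbb E\,g_1^{-1}(s)$ is finite and equals $1/\bar g(s)$. It is therefore uniformly continuous and bounded away from zero on $S$. By (8), each of $\hat\mu(s)$, $\rho(s)=\|PZ(s)\|$ and $\|Z(s)\|$ is $B_n$-Lipschitz.

Given $\epsilon>0$, take any $\delta>0$ small enough that $|\mu(s)-\mu(s')|\le\epsilon$ whenever $|s-s'|\le\delta$. Let $F\subset S$ be a finite $\delta$-net. Then

$$
\mathbb P\Big(\sup_S|\hat\mu-\mu|\ge3\epsilon\Big)\le\mathbb P\Big(\max_F|\hat\mu-\mu|\ge\epsilon\Big)+\mathbb P(B_n\ge\epsilon/\delta).
$$

Let $n\to\infty$, using the law of large numbers on $F$, and then let $\delta\to0$. This gives $\sup_S|\hat\mu-\mu|\xrightarrow{\mathcal P}0$, and hence $\sup_S|\hat\mu^{-1}-\mu^{-1}|\xrightarrow{\mathcal P}0$.

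Now fix $s_0\in S$ and let $\Delta$ be the diameter of $S$. We have

$$
\sup_S\rho\le\rho(s_0)+\Delta B_n,\qquad \sup_S\|Z\|\le\|Z(s_0)\|+\Delta B_n .
$$

So $\sup_S\kappa$ is bounded in probability, and $\sup_S\|Z\|/\ell_n\xrightarrow{\mathcal P}0$ by (1). With probability tending to one, (7) therefore holds at every $s\in S$. The supremum of its right-hand side tends to zero in probability. ∎

*Remark.* The last theorem of [4, Sec. III-B] assumes the same continuity and Lipschitz conditions, together with point-wise convergence and boundedness in probability of $\sup_S\|T\|$. Case 1 shows that the last two hypotheses are automatic under the sub-Gaussian and connectivity assumptions in the problem statement of [4]. Case 2 covers the theorem without those assumptions when $L$ is constant in $s$, as it is taken to be in the proof given there.

If $L$ varies with $s$, some condition on it is needed. For $g_i\equiv1$, $S=[0,1]$ and $L(s)=e^{n^3(s-1/n)^2}(I-P)$, the error is $(1+e^{n^3(s-1/n)^2})^{-1}$. It tends to zero at each $s$, but equals $1/2$ at $s=1/n$.

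## IV. Examples

### A. The connectivity threshold on complete graphs

Condition (6) is the weakest growth condition on $|\lambda_2|$ under which Theorem 3.2 holds for all sub-Gaussian distributions with nonzero mean and all Laplacians of Section II-B.

**Proposition 4.1.** *Let $\sigma>0$, and let $\ell_n>0$ satisfy $\ell_n\le\sigma\sqrt{\log n}$ for infinitely many $n$. Let $L=\ell_n(I-P)$, the Laplacian of the complete graph with edge weights $\ell_n/n$. If the $z_i$ are i.i.d. real Gaussians with mean $\mu=1$ and variance $\sigma^2$, then $\mathbb P(\|T-P\|\ge1)\to1$ along those $n$.*

*Proof.* Along those $n$, each of the independent events $|z_i+\ell_n|\le1$ has probability at least

$$
\frac{2}{\sigma\sqrt{2\pi}}\,e^{-(\ell_n+2)^2/(2\sigma^2)}\ge n^{-1/2-o(1)}.
$$

So, with probability tending to one, the event occurs for two distinct indices $i,k$. Put $x=e_i-e_k$ and $u=(Z+L)x=(Z+\ell_nI)x$. Then $\|u\|\le\|x\|$. If $Z+L$ is singular, the error is infinite. Otherwise $u\neq0$ and $(T-P)u=x-Pu$. Since $x$ is orthogonal to $Pu$, this vector has norm at least $\|x\|\ge\|u\|$. ∎

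### B. Dynamics concentration in power networks

In the power network model considered in [4], $L(s)=L_B/s$, where $L_B$ is the Laplacian of a connected undirected graph, and

$$
g_i^{-1}(s)=m_is+d_i+\frac{r_i^{-1}}{\tau_is+1}.
$$

Let the vectors $(m_i,d_i,r_i^{-1},\tau_i)$ be i.i.d. in $[0,C]^4$ with $\mathbb E\,d_1>0$. Take $S=\{j\omega:\omega_1\le|\omega|\le\omega_2\}$ with $0<\omega_1<\omega_2$.

On $S$ we have $|\tau_is+1|\ge1$, so $g_i^{-1}$ is bounded and (8) holds with $B_n=C+C^2$. Its mean is continuous with real part at least $\mathbb E\,d_1$, so $\bar g$ is finite and continuous. Finally, $\ell_n=\lambda_2(L_B)/\omega_2$. Theorem 3.4 thus gives uniform concentration on $S$ whenever $\lambda_2(L_B)/\sqrt{\log n}\to\infty$, with no prior bound on the closed loop.

## V. Conclusion

The dynamics concentration theorem of Min and Mallada follows from the identity (5). For sub-Gaussian inverse nodal dynamics with nonzero mean, connectivity growing faster than $\sqrt{\log n}$ makes $K$ and $KZ$ small, and the law of large numbers replaces $\hat\mu$ by $\mu$. As in [4], these statements concern values of the transfer matrix. Stability of the network is a separate question, which we have not addressed.

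## Appendix

*Proof of Theorem 3.4, case 2.* Fix $\epsilon\in(0,1)$ and $M>0$, and put $\gamma=1+\max_S|\bar g|$. Choose $\delta>0$ such that $2\gamma^2M\delta\le\epsilon$ and such that $|\bar g(s)-\bar g(s')|\le\epsilon$ whenever $|s-s'|\le\delta$. Let $F\subset S$ be a finite $\delta$-net.

Suppose that $B_n<M$ and $\max_F\|T-\bar gP\|<\epsilon$. Given $s\in S$, take $s'\in F$ within distance $\delta$, so that $\|T(s')\|\le\gamma$. Since $L$ is constant,

$$
T(s')(Z(s)+L)=I+E,\qquad E=T(s')\big(Z(s)-Z(s')\big),
$$

and $\|E\|\le\gamma M\delta\le1/2$. Hence $T(s)=(I+E)^{-1}T(s')$ exists, and

$$
\|T(s)-T(s')\|=\|(I+E)^{-1}E\,T(s')\|\le2\gamma^2M\delta\le\epsilon .
$$

The triangle inequality gives $\sup_S\|T-\bar gP\|<3\epsilon$. By point-wise convergence on the finite set $F$,

$$
\limsup_{n\to\infty}\mathbb P\Big(\sup_S\|T-\bar gP\|\ge3\epsilon\Big)\le\limsup_{n\to\infty}\mathbb P(B_n\ge M).
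$$

Letting $M\to\infty$ finishes the proof. ∎

## References

[1] R. Olfati-Saber, J. A. Fax, and R. M. Murray, "Consensus and cooperation in networked multi-agent systems," *Proc. IEEE*, vol. 95, pp. 215–233, 2007.

[2] P. Wieland, R. Sepulchre, and F. Allgöwer, "An internal model principle is necessary and sufficient for linear output synchronization," *Automatica*, vol. 47, pp. 1068–1074, 2011.

[3] J. H. Chow, Ed., *Power System Coherency and Model Reduction*. Springer, 2013.

[4] H. Min and E. Mallada, "Dynamics concentration of large-scale tightly-connected networks," arXiv:1903.06017, 2019.

[5] H. Min, R. Pates, and E. Mallada, "Coherence and concentration in tightly-connected networks," arXiv:2101.00981, 2021.

[6] H. Min, R. Pates, and E. Mallada, "A frequency domain analysis of slow coherency in networked systems," *Automatica*, vol. 174, 112184, 2025. arXiv:2302.08438.

[7] C. Koke, "Large coupling convergence beyond definiteness," arXiv:2601.18055, 2026.

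[8] R. A. Nicolaides, "Deflation of conjugate gradients with applications to boundary value problems," *SIAM J. Numer. Anal.*, vol. 24, pp. 355–365, 1987.

[9] J. M. Tang, R. Nabben, C. Vuik, and Y. A. Erlangga, "Comparison of two-level preconditioners derived from deflation, domain decomposition and multigrid methods," *J. Sci. Comput.*, vol. 39, pp. 340–370, 2009.

[10] W. K. Newey, "Uniform convergence in probability and stochastic equicontinuity," *Econometrica*, vol. 59, pp. 1161–1167, 1991.
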